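# On making all solutions of a vector optimization problem sharp

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a continuous linear map with $k$ criteria over a bounded convex subset of a normed space, assuming that some direction improves all the criteria. We ask how large a sharpness constant, common to all solutions, can be obtained by moving the feasible set by $\varepsilon$ in the Hausdorff distance while keeping it convex. For fixed $k$ and normalized data, the worst-case answer over all spaces is of order $\varepsilon$ if $k\le 2$ and of order $\varepsilon/\log(1/\varepsilon)$ if $k\ge3$. The logarithm is already needed for linear multicriteria problems with $O(\log(1/\varepsilon))$ variables and a norm of maximum type. The best attainable Lipschitz constant of the solution set, under compact perturbations of the feasible set, has the reciprocal order.

**Keywords:** vector optimization, sharp solutions, variational principles, stability, linear multicriteria problems

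## 1 Introduction

Let $X$ be a real normed space, let $Y$ be a real vector space of finite dimension $k\geq1$, and let $\mathcal K\subset Y$ be a closed convex pointed cone. For a continuous linear map $C:X\to Y$ and a nonempty set $A\subset X$ we study the problem

$$(VOP)\qquad \mathcal K-\min\ Cx\quad\text{subject to } x\in A .$$

Its solution set $S(A)$ consists of those $x_0\in A$ for which $(C(A)-Cx_0)\cap(-\mathcal K)=\{0\}$. Throughout, we assume that there is $v\in X$ with

$$\|v\|\le1,\qquad \mathbf e:=Cv\in\operatorname{int}\mathcal K. \tag{1}$$

Without such a direction, every feasible point is a weak solution.

Bednarczuk [4] derives Lipschitz stability of vector problems from the hypothesis that *all* solutions are sharp with *the same* constant $\tau$. This hypothesis can fail even when $A$ is a disc and $C$ is the identity. We ask what it costs to enforce it. If a convex set $A$ may be replaced by any convex set within Hausdorff distance $\varepsilon$, how large can $\tau$ be made?

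With one criterion, it suffices to push one almost optimal point in the direction $-v$, and $\tau$ is of order $\varepsilon$. With several criteria, a whole surface of solutions must be made sharp, and sharpening one solution creates new ones around it.

Normalize the data by $\operatorname{diam}A\le1$ and $\|C\|=1$, where $Y$ carries the order unit norm of $\mathbf e$. We prove that, for fixed $k$, the best constant that can be guaranteed in all spaces has the order

$$\varepsilon\quad\text{for }k\le2,\qquad\qquad \frac{\varepsilon}{\log(1/\varepsilon)}\quad\text{for }k\ge3 .$$

The construction works for every cone as above. It needs neither compactness of $A$ nor completeness of $X$.

Section 2 contains the definitions and the related results. In Section 3 we construct the perturbation. In Section 4 we show that its solution set is Lipschitz stable with respect to the feasible set and is unchanged by small Lipschitz perturbations of the objective. In Section 5, linear multicriteria problems are used to show that the orders are optimal.

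## 2 Uniformly sharp solutions

Ekeland's principle [11] makes one point a sharp minimum of a perturbed function. Its vector versions, see e.g. [13], and the density theorems of Rocca [16] also treat one solution at a time. Weak sharpness of whole solution sets is known for linear problems (Deng and Yang [10]) and, in a uniform form, for piecewise linear problems (Hu, Yang and Zheng [14]). There the constant depends on the given polyhedral data. For a single linear criterion on a 0/1 polytope, stability radii after a random perturbation are studied in [12]. We know of no earlier bound, depending only on $k$ and $\varepsilon$, for the simultaneous sharpness of all solutions.

Let $\mathcal K^*$ be the dual cone. Put

$$\Lambda=\{\lambda\in\mathcal K^*:\lambda\mathbf e=1\},\qquad \varphi(y)=\max_{\lambda\in\Lambda}\lambda y,\qquad \|y\|=\max_{\lambda\in\Lambda}|\lambda y| .$$

The weight set $\Lambda$ is compact and convex, of dimension $k-1$. The function $\varphi$ is sublinear and satisfies $\varphi(y+t\mathbf e)=\varphi(y)+t$. Moreover, $-\mathcal K=\{\varphi\le0\}$ and $-\operatorname{int}\mathcal K=\{\varphi<0\}$. For $\mathcal K=\mathbb R^k_+$ and $\mathbf e=(1,\dots,1)$ we get $\varphi(y)=\max_iy_i$ and the maximum norm.

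We write $\kappa=\|C\|$, so $\kappa\ge1$ by (1). The Hausdorff distance is denoted by $d_H$.

**Definition 2.1** *A point $x_0\in P\subset X$ is a* $\tau$-sharp solution *on $P$ if*

$$\varphi(C(x-x_0))\ge\tau\|x-x_0\|\quad\text{for all }x\in P. \tag{2}$$

*For nonempty compact $P$, we denote by $\tau(P)$ the supremum of those $\tau\ge0$ for which every $x_0\in S(P)$ is $\tau$-sharp.*

For $\tau>0$ and $x\neq x_0$, inequality (2) says that $Cx-Cx_0\notin\tau\|x-x_0\|B_Y-\mathcal K$, where $B_Y$ is the open unit ball. Definition 3.2 of [4] requires this only when $Cx\ne Cx_0$. If $P$ is convex and $C$ is not constant on $P$, such points are dense in $P$, and the two definitions agree.

Our construction also gives a linear form of the domination property. It is a decision space analogue of the containment property, see [5].

**Definition 2.2** *Let $\tau>0$. A set $P$ is* $\tau$-regular *if there is a set $\Sigma\subset P$ such that*

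*(a) every point of $\Sigma$ is a $\tau$-sharp solution on $P$,*

*(b) for every $x\in P$ there is $\bar x\in\Sigma$ with $\varphi(C(\bar x-x))\le-\tau\|\bar x-x\|$.*

Necessarily $\Sigma=S(P)$. Indeed, (a) gives $\Sigma\subset S(P)$, and by (b) every point outside $\Sigma$ is strictly dominated.

## 3 Uniformly sharp perturbations

We shall add finitely many points to $A$. They divide $\Lambda$ into cells, according to which point minimizes the weighted objective. Sharpness will follow if the intersection pattern of these cells survives small changes of the objective values.

Two ideas are borrowed from computational geometry. The first is to protect a Delaunay complex by a perturbation [6, 9], chosen by the Lovász local lemma [7]. The second is to separate approximating points by placing them at logarithmically many depths [3]. We obtain these depths from the log-Laplace transform.

Let $\ell_1,\dots,\ell_N$ be affine functions on $\Lambda$, and let $\ell=\min_j\ell_j$. For $u\in\mathbb R^N$ define the cells and their nerve by

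$$V_j(u)=\{\lambda\in\Lambda:\ell_j(\lambda)+u_j\le\ell_i(\lambda)+u_i\text{ for all }i\},$$

$$\mathcal N(u)=\Big\{\emptyset\ne\sigma\subset\{1,\dots,N\}:\bigcap_{j\in\sigma}V_j(u)\ne\emptyset\Big\}.$$

Given $\eta>0$, put

$$R_j=\{\lambda\in\Lambda:\ell_j(\lambda)\le\ell(\lambda)+3\eta\},\qquad \Gamma_j=\{i:R_i\cap R_j\ne\emptyset\}.$$

The sets $V_j(u)$ and $R_j$ are compact and convex.

**Definition 3.1** *The family $(\ell_j)$ is* $(\eta,D)$-sparse *if $|\Gamma_j|\le D$ for every $j$.*

**Proposition 3.1** *Let $(\ell_j)$ be $(\eta,D)$-sparse and let $\rho=\eta/(12D^{k+3})$. There is $w\in[0,\eta]^N$ such that $\mathcal N(u)=\mathcal N(w)$ whenever $\|u-w\|_\infty\le\rho$.*

**Proof.** All the vectors $u$ in question lie in $U=[-\eta,2\eta]^N$, and $V_j(u)\subset R_j$ for $u\in U$. By Helly's theorem in $\Lambda$, the nerve is determined by its members with at most $k$ elements. It is therefore enough to control, for each $j$, the sets $\sigma$ with

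$$j\in\sigma\subset\Gamma_j,\qquad|\sigma|\le k. \tag{3}$$

There are at most $D^{k-1}$ of them.

Fix such $j$ and $\sigma$. Let $W_{j,\sigma}$ be the set of those $u\in[-\eta,2\eta]^{\Gamma_j}$ for which some $\lambda\in R_j$ satisfies

$$\ell_s(\lambda)+u_s\le\ell_i(\lambda)+u_i\quad\text{for all }s\in\sigma,\ i\in\Gamma_j .$$

This set is a projection of a compact convex set, so it is compact and convex. If $u\in U$ and $\lambda\in R_j$, every index minimizing $\ell_i(\lambda)+u_i$ belongs to $\Gamma_j$. Hence

$$\sigma\in\mathcal N(u)\iff u|_{\Gamma_j}\in W_{j,\sigma}\qquad(u\in U). \tag{4}$$

Choose $w$ uniformly in $[0,\eta]^N$. Put $w'=w|_{\Gamma_j}$ and $H=[-\rho,\rho]^{\Gamma_j}$. For every compact convex $W\subset\mathbb R^{\Gamma_j}$,

$$\operatorname{Prob}(w'\in W,\ w'+H\not\subset W)\le2D^2\rho/\eta. \tag{5}$$

Indeed, $H$ lies in the convex hull of the at most $2D$ vectors $h$ of length $D\rho$ along the coordinate axes. So the event in (5) forces $w'\in W\setminus(W-h)$ for one of them. This set meets each line parallel to $h$ in length at most $D\rho$, and Fubini's theorem gives (5).

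Next, suppose that $w'\notin W$ but $w'+H$ meets $W$. Then $w'\in W+H$. A functional strictly separating $w'$ from $W$ shows that $w'+H\not\subset W+H$. Thus (5), applied to $W+H$, bounds the probability of this case too.

Let $\mathcal B_j$ be the event that, for some $\sigma$ as in (3), the cube $w'+H$ meets both $W_{j,\sigma}$ and its complement. We have shown that

$$\operatorname{Prob}(\mathcal B_j)\le4D^{k+1}\rho/\eta=1/(3D^2).$$

The event $\mathcal B_j$ depends only on the coordinates in $\Gamma_j$, and at most $D^2-1$ indices $i\ne j$ satisfy $\Gamma_i\cap\Gamma_j\ne\emptyset$.

The local lemma [1, Chapter 5] states that finitely many events of probability at most $p$, each mutually independent of all but at most $b$ of the others, can be avoided simultaneously if $ep(b+1)\le1$. Since $e<3$, some $w$ avoids every $\mathcal B_j$. By (4), this $w$ has the required property. ■

From now on in this section, $A$ is nonempty and convex, $\operatorname{diam}A\le1$ and $0<\varepsilon\le1$. After a translation we may assume that $0\in A$. Put

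$$m(\lambda)=\inf_{x\in A}\lambda Cx,\qquad L=\log(3\kappa/\varepsilon)>1 .$$

**Proposition 3.2** *There are finitely many $a_j\in A$ and $b_j\in[0,\varepsilon/4]$ such that the functions $\ell_j(\lambda)=\lambda Ca_j+b_j$ satisfy $\min_j\ell_j\le m+\varepsilon/4$ on $\Lambda$ and form an $(\eta,D)$-sparse family. One can take*

*(i) $\eta=\varepsilon/(2000k^2L)$ and $D=40^k$, for every $k$,*

*(ii) $\eta=\varepsilon/24$ and $D=7$, for $k\le2$.*

**Proof.** (i) Let $Q$ be the closure of $C(A)$ and let $Y_0$ be its linear span. If $Y_0=\{0\}$, the single function $\ell_1=0$ suffices. Otherwise $Q$ is a convex body in $Y_0$. Let $\mu$ be the uniform probability measure on $Q$, and put

$$\Phi(\theta)=\log\int_Qe^{-\theta y}\,d\mu(y),\qquad\theta\in Y_0^*.$$

The Hessian of $\Phi$ is positive definite, and $-\nabla\Phi$ takes values in the relative interior of $Q$, hence in $C(A)$. Moreover, $\Phi$ is self-concordant:

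$$|\nabla^3\Phi(\theta)[h,h,h]|\le2\|h\|_\theta^3,\qquad\text{where }\|h\|_\theta^2=\nabla^2\Phi(\theta)[h,h].$$

These facts are in Bubeck and Eldan [8, Lemmas 1 and 2].

Write

$$\Delta(\theta',\theta)=\Phi(\theta')-\Phi(\theta)-\nabla\Phi(\theta)(\theta'-\theta),\qquad r=\|\theta'-\theta\|_\theta .$$

We use the standard consequences of self-concordance [15, Theorems 4.1.6–4.1.8]. We always have

$$\Delta(\theta',\theta)\ge r-\log(1+r), \tag{6}$$

and for $r<1$ we have

$$\Delta(\theta',\theta)\le-r-\log(1-r),\qquad(1-r)\|h\|_\theta\le\|h\|_{\theta'}\le\frac{\|h\|_\theta}{1-r}. \tag{7}$$

Let $T=100\eta=\varepsilon/(20k^2L)$. For $\lambda\in\Lambda$ put $\theta(\lambda)=\lambda|_{Y_0}/T$ and $m_T(\lambda)=-T\Phi(\theta(\lambda))$.

Let $y_*$ minimize $\lambda$ on $Q$. The subset $y_*+(T/\kappa)(Q-y_*)$ of $Q$ has measure at least $(T/\kappa)^k$, and $\lambda y\le m(\lambda)+T$ on it. Therefore

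$$m\le m_T\le m+T\big(1+k\log(\kappa/T)\big)\le m+\varepsilon/5. \tag{8}$$

For the last step, note that

$$\log(\kappa/T)=L+\log(20/3)+2\log k+\log L\le2L+2k-1,$$

so that $1+k\log(\kappa/T)\le4k^2L$.

Choose points $\theta_j=\theta(\lambda_j)$, $\lambda_j\in\Lambda$, successively and for as long as possible, subject to

$$\|\theta_j-\theta_i\|_{\theta_i}>1/8\quad\text{for }i<j.$$

The local norms are uniformly equivalent on the compact set $\theta(\Lambda)$, so the process stops.

Take $a_j\in A$ with $Ca_j=-\nabla\Phi(\theta_j)$, and put $b_j=T\Delta(0,\theta_j)\ge0$. Since $\Phi(0)=0$,

$$\ell_j(\lambda)=\lambda Ca_j+b_j=m_T(\lambda)+T\Delta(\theta(\lambda),\theta_j). \tag{9}$$

Taking $\lambda=\lambda_j$ and using (8), we get $b_j\le\varepsilon/5$.

Every $\theta\in\theta(\Lambda)$ satisfies $\|\theta-\theta_j\|_{\theta_j}\le1/8$ for some $j$. As $-1/8-\log(7/8)<1/100$, relations (7)–(9) yield

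$$\ell\le m_T+\eta\le m+\varepsilon/4. \tag{10}$$

It remains to bound $|\Gamma_j|$. If $\lambda\in R_j$, then $\Delta(\theta(\lambda),\theta_j)\le4/100$ by (9) and (10). Since $1/3-\log(4/3)>4/100$, inequality (6) gives

$$\|\theta(\lambda)-\theta_j\|_{\theta_j}<1/3.$$

Let $i\in\Gamma_j$. Using (7) twice at a point of $R_i\cap R_j$, we see that the norms $\|\cdot\|_{\theta_i}$ and $\|\cdot\|_{\theta_j}$ differ by a factor of at most $9/4$.

Consequently, in the norm $\|\cdot\|_{\theta_j}$, the points $\theta_i$ with $i\in\Gamma_j$ lie within $\frac13+\frac94\cdot\frac13=\frac{13}{12}$ of $\theta_j$. Their mutual distances exceed $\frac49\cdot\frac18=\frac1{18}$. The balls of radius $1/36$ around them are disjoint and lie in a ball of radius $40/36$. Comparison of volumes gives $|\Gamma_j|\le40^k$.

(ii) Now $\Lambda$ is an interval or a point. Since $C(A)$ is totally bounded, there is a finite set $F\subset A$ such that

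$$m_F(\lambda):=\min_{a\in F}\lambda Ca\le m(\lambda)+\varepsilon/8\quad\text{on }\Lambda.$$

Discard the points of $F$ that never attain this minimum. The closed intervals $\{\lambda:\lambda Ca\le m_F(\lambda)+\varepsilon/8\}$, $a\in F$, cover $\Lambda$.

Take a minimal subcover $I_1,\dots,I_N$, ordered from left to right. Let $a_j$ be the corresponding points and let $b_j=0$. Then $\ell\le m+\varepsilon/4$. By minimality, $I_i$ lies strictly to the left of $I_j$ whenever $j\ge i+2$.

Choose $\lambda_j$ with $\ell_j(\lambda_j)=m_F(\lambda_j)$, so that $\lambda_j\in I_j\cap R_j$. If $|i-j|\ge2$, then

$$\ell_j(\lambda_i)>m_F(\lambda_i)+\varepsilon/8=\ell(\lambda_i)+3\eta,$$

which means that $\lambda_i\notin R_j$. Thus, for $j'\ge j+4$, the point $\lambda_{j+2}$ strictly separates the intervals $R_j$ and $R_{j'}$. Hence $|\Gamma_j|\le7$. ■

**Theorem 3.1** *Assume (1). Let $A\subset X$ be nonempty and convex with $\operatorname{diam}A\le1$, and let $0<\varepsilon\le1$. There are finitely many points $x_j\in A-[0,\varepsilon]v$ such that*

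$$P=\operatorname{conv}(A\cup\{x_1,\dots,x_N\})$$

*satisfies $d_H(A,P)\le\varepsilon$ and is $\tau$-regular, where*

$$\tau=\begin{cases}10^{-7}\varepsilon&\text{if }k\le2,\\[4pt] \dfrac{c_k\,\varepsilon}{\log(3\kappa/\varepsilon)}&\text{if }k\ge3,\end{cases}\qquad c_k=\frac1{48000\,k^2\,40^{k(k+3)}}. \tag{11}$$

*The set $S(P)$ is a nonempty finite union of polytopes. If $A$ is compact, or is a polytope, then so is $P$.*

**Proof.** Take the family of Proposition 3.2, using (ii) if $k\le2$. Take $w$ and $\rho$ from Proposition 3.1, and put

$$x_j=a_j+(b_j+w_j-\varepsilon)v .$$

Then $A\subset P\subset A-[0,\varepsilon]v$. In particular, $d_H(A,P)\le\varepsilon$ and $\|x\|\le2$ on $P$. We prove regularity with $\tau=\rho/2$, which is at least the number in (11). Define

$$\Sigma=\bigcup_{\sigma\in\mathcal N(w)}\operatorname{conv}\{x_j:j\in\sigma\}.$$

Let $p\in X^*$ with $\|p\|\le\tau$, so that $|p|\le\rho$ on $P$. With $u_j=w_j-p(x_j)$ we have

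$$(\lambda C-p)x_j=\ell_j(\lambda)+u_j-\varepsilon .$$

For every $\lambda\in\Lambda$,

$$\min_j(\lambda C-p)x_j\le m(\lambda)-\tfrac34\varepsilon+\eta+\rho<m(\lambda)-\rho\le\inf_A(\lambda C-p).$$

So the minimizers of $\lambda C-p$ on $P$ form the set $\operatorname{conv}\{x_j:\lambda\in V_j(u)\}$. Since $\mathcal N(u)=\mathcal N(w)$, we obtain

$$\bigcup_{\lambda\in\Lambda}\operatorname*{argmin}_P\,(\lambda C-p)=\Sigma\qquad\text{whenever }\|p\|\le\tau. \tag{12}$$

To prove (a), let $x_0\in\Sigma$ and $x\in P$. Choose $p$ with $\|p\|\le\tau$ and $p(x-x_0)=\tau\|x-x_0\|$. By (12), $x_0$ minimizes $\lambda C-p$ on $P$ for some $\lambda\in\Lambda$. Hence

$$\varphi(C(x-x_0))\ge\lambda C(x-x_0)\ge\tau\|x-x_0\|.$$

To prove (b), fix $x\in P$ and $\lambda_0\in\Lambda$. Put

$$P_x=\operatorname{conv}\{x,x_1,\dots,x_N\},\qquad\psi(h)=\varphi(Ch)+\tau\|h\|.$$

Let $\bar x$ minimize $\lambda_0C$ on the nonempty compact set $\{y\in P_x:\psi(y-x)\le0\}$. If some $y\in P_x$ had $\psi(y-\bar x)<0$, then $y$ would belong to this set by subadditivity, and it would satisfy $\lambda_0Cy<\lambda_0C\bar x$. This is impossible, so $\bar x$ minimizes $\psi(\cdot-\bar x)$ on $P_x$.

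By the sum and chain rules for subdifferentials of continuous convex functions, $\bar x$ minimizes $\lambda C-p$ on $P_x$ for some $\lambda\in\Lambda$ and $\|p\|\le\tau$. The minimum of this functional on $P$ is attained at one of the points $x_j\in P_x$. Hence $\bar x$ is also a minimizer on $P$, and $\bar x\in\Sigma$ by (12). The inequality $\psi(\bar x-x)\le0$ is (b). ■

The theorem can be read as a variational principle for all solutions at once. In this form the direction $v$ is not needed.

**Corollary 3.1** *Let $C:X\to Y$ be any continuous linear map, and let $\mathbf e\in\operatorname{int}\mathcal K$ define $\varphi$ and the norm of $Y$. Let $A$ and $\varepsilon$ be as in Theorem 3.1, and let $\tau$ be given by (11) with $\kappa=\max\{1,\|C\|\}$. There is a convex function $g:A\to[-\varepsilon,0]$ such that the problem of minimizing $f=C+g(\cdot)\mathbf e$ on $A$ has solutions, and each solution $x_0$ satisfies*

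$$\varphi(f(x)-f(x_0))\ge\tau\|x-x_0\|\quad\text{for all }x\in A.$$

**Proof.** Give $X\times\mathbb R$ the norm $\|x\|+|t|$. Apply Theorem 3.1 to the map $(x,t)\mapsto Cx+t\mathbf e$, the direction $(0,1)$ and the set $A\times\{0\}$. Put $g(x)=\inf\{t:(x,t)\in P\}$.

The set $\Sigma$ lies on the graph of $g$, and its projection $\Sigma_X$ to $X$ is compact. By (a), the asserted inequality holds at each $x_0\in\Sigma_X$. If $x\in A\setminus\Sigma_X$, apply (b) to a point $(x,t)\in P$ with $t<g(x)+\tau d(x,\Sigma_X)$. It shows that $x$ is strictly dominated. ■

## 4 Lipschitz continuity of solution sets

The estimates for solution sets in Theorems 4.1 and 4.2 of [4] assume sharpness in all the perturbed problems. Property (b) allows the same kind of argument with sharpness in the reference problem only.

We say that $P'$ has the *domination property* if each $z\in P'$ admits $\bar z\in S(P')$ with $C\bar z\in Cz-\mathcal K$. Compact sets have this property.

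**Theorem 4.1** *Let $P$ be nonempty and $\tau$-regular.*

*(i) If $h:P\to Y$ has Lipschitz constant less than $\tau$, then the objectives $C+h$ and $C$ have the same solution set on $P$.*

*(ii) If $P'\subset X$ is nonempty and has the domination property, then*

$$d_H(S(P'),S(P))\le\Big(1+\frac{2\kappa}\tau\Big)d_H(P',P).$$

**Proof.** (i) Since $\varphi$ is 1-Lipschitz, (a) and (b) hold for the increments of $C+h$, with the same $\Sigma$ and the positive constant $\tau-\operatorname{Lip}h$. Hence the solution set is still $\Sigma$.

(ii) Let $\delta>d_H(P',P)$ and $x_0\in S(P)$. Choose $z\in P'$ within $\delta$ of $x_0$, then $\bar z\in S(P')$ dominating $z$, and then $x\in P$ within $\delta$ of $\bar z$. By (a),

$$\tau\|x-x_0\|\le\varphi(C(x-x_0))\le2\kappa\delta .$$

Thus $\|\bar z-x_0\|\le(1+2\kappa/\tau)\delta$.

Conversely, let $\bar z\in S(P')$. Choose $x\in P$ within $\delta$ of $\bar z$, then $\bar x$ as in (b), and then $z\in P'$ within $\delta$ of $\bar x$. Since $\bar z$ is a solution,

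$$0\le\varphi(C(z-\bar z))\le2\kappa\delta-\tau\|\bar x-x\|.$$

Thus $\|\bar z-\bar x\|\le(1+2\kappa/\tau)\delta$. ■

For a nonempty compact convex set $P$, let $M(P)$ be the infimum of those $M\geq 0$ for which

$$d_H(S(P'),S(P))\le M\,d_H(P',P)$$

holds for all nonempty compact sets $P'$ sufficiently close to $P$. The sets $P'$ need not be convex. We put $M(P)=\infty$ if there is no such $M$.

The next proposition turns upper bounds for $\tau(P)$ into lower bounds for $M(P)$.

**Proposition 4.1** *For every nonempty compact convex $P$, we have $\tau(P)\ge1/(2M(P)+3)$.*

**Proof.** Let $M$ be an admissible constant, $x_0\in S(P)$ and $x\in P\setminus\{x_0\}$. For small $\delta>0$ put

$$P'=P\cup\{y-\delta v:\ y\in P,\ \|y-x_0\|\ge(M+2)\delta\}.$$

Since $d_H(P',P)\le\delta$, there is $z\in S(P')$ with $\|z-x_0\|<(M+1)\delta$. None of the added points is this close to $x_0$, so $z\in P$.

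Let $y$ be the point of the segment $[z,x]$ at distance $(2M+3)\delta$ from $z$. Then $y-\delta v\in P'$, and therefore

$$0\le\varphi(C(y-\delta v-z))=(2M+3)\delta\,\frac{\varphi(C(x-z))}{\|x-z\|}-\delta .$$

Divide by $\delta$ and let $\delta\to0$. ■

## 5 Linear multicriteria problems

We now show that the logarithm in (11) cannot be removed by any construction. In all the examples, $\mathcal K=\mathbb R^k_+$, $\mathbf e=(1,\dots,1)$, and $A$ is a polytope.

For $k=3$, the image of the feasible set will be close to a flat disc. A flat circular face is also what motivates the layers in [3]. In that problem, which concerns the number of faces of an approximating polytope, the logarithm was later removed [2]. Here it is unavoidable, because the decision variables can oscillate along the boundary circle at many scales.

Fix positive integers $d,n$ with $3d\le k$. Let $X_0=\mathbb R\times\mathbb C^d\times\mathbb R^{d\times n}$, regarded as a real space with the norm

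$$\|(t,z,\xi)\|=\max\{|t|+|z|,\ |\xi|\}.$$

Here $|z|$ and $|\xi|$ are the largest moduli of the coordinates.

Let $C_0:X_0\to\mathbb R^k$ have the $3d$ components

$$t+\operatorname{Re}(e^{2\pi il/3}z_j),\qquad l=0,1,2,\quad j=1,\dots,d,$$

and $k-3d$ further components equal to $t$. Then $\|C_0\|=1$, condition (1) holds with $v=(1,0,0)$, and

$$t+\tfrac12|z|\le\varphi(C_0(t,z,\xi))\le t+|z|. \tag{13}$$

Put $q_r=36^r$, and define a compact convex subset of the unit ball of $X_0$ by

$$O=\operatorname{conv}\Big\{\big(0,\ (e^{i\theta_j})_j,\ (\cos q_r\theta_j)_{j,r}\big):\theta\in[0,2\pi]^d\Big\},$$

where $1\le j\le d$ and $1\le r\le n$.

**Proposition 5.1** *Let $P\subset X_0$ be compact and convex, with $d_H(P,O)\le\delta:=1/(1536q_n^2)$. Let $\omega=\max_Pt-\min_Pt$. Suppose that*

$$\varphi(C_0(x-x_0))\ge\gamma|\xi-\xi_0| \tag{14}$$

*for all $x=(t,z,\xi)\in P$ and all $x_0=(t_0,z_0,\xi_0)\in S(P)$. Then $\gamma\le8\omega/(dn)$.*

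**Proof.** We may assume that $\gamma>0$.

*Step 1: a surface of solutions.* Let $Z$ be the projection of $P$ to $\mathbb C^d$. The projection of $O$ is the unit ball $\{|z|\le1\}$. Comparing support functions, we see that $Z\supset\{|z|\le1-\delta\}$. The function

$$g(z)=\min\{t:(t,z,\xi)\in P\text{ for some }\xi\}$$

is convex on $Z$, and $|g|\le\delta$.

Put $\Omega=\{|z|\le1-6\delta\}$, and let $z\in\Omega$, $z'\in Z$. The segment from $z'$ to $z$ can be prolonged by $5\delta$ beyond $z$ inside $Z$. Convexity therefore gives

$$g(z')-g(z)\ge-\tfrac25|z'-z|.$$

By (13), any points $x=(g(z),z,\xi)\in P$ and $x'=(t',z',\xi')\in P$ satisfy

$$\varphi(C_0(x'-x))\ge t'-g(z')+\tfrac1{10}|z'-z|.$$

If the left side is nonpositive, then $z'=z$ and $t'=g(z)$, so $C_0x'=C_0x$. Hence $x\in S(P)$.

The function $g$ is Lipschitz on $\Omega$. By (13) and (14), the last component $\xi=\xi(z)$ of $x$ is unique and depends continuously on $z\in\Omega$.

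Let $z^+,z^-\in\Omega$ have midpoint $z$. Apply (14) to the solution over $z$ and the midpoint of the solutions over $z^\pm$. This gives

$$\gamma\Big|\frac{\xi(z^+)+\xi(z^-)}2-\xi(z)\Big|\le\frac{g(z^+)+g(z^-)}2-g(z). \tag{15}$$

In the terminology of [17], the map $\xi$ is delta-convex with control function $g/\gamma$.

*Step 2: oscillation near the boundary.* For $s\in[0,1-6\delta]^d$ write $z(s,\theta)=(s_je^{i\theta_j})_j$. With normalized Lebesgue measure on $[0,2\pi]^d$, define

$$G(s)=\int g(z(s,\theta))\,d\theta,\qquad F_{jr}(s)=\int\xi_{jr}(z(s,\theta))\cos(q_r\theta_j)\,d\theta .$$

Put $\rho_r=1-1/(256q_r^2)$ for $0\le r\le n$. These numbers do not exceed $1-6\delta$. We claim that

$$F_{jr}(s)\ge\tfrac14\quad\text{if }s_j=\rho_r,\ 1\le r\le n. \tag{16}$$

The solution over $z=z(s,\theta)$ is within $\delta$ of a point of $O$. Write this point as the expectation of a generating point of $O$ with random parameter $\vartheta$. Then $\mathbb E\cos(\vartheta_j-\theta_j)\ge\rho_r-\delta$, and so

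$$\mathbb E|e^{i\vartheta_j}-e^{i\theta_j}|^2\le2(1-\rho_r+\delta)\le1/(64q_r^2).$$

Since $|\cos q_r\vartheta_j-\cos q_r\theta_j|\le q_r|e^{i\vartheta_j}-e^{i\theta_j}|$, we obtain

$$|\xi_{jr}(z)-\cos q_r\theta_j|\le\delta+\tfrac18\le\tfrac14 .$$

As $\int\cos^2(q_r\theta_j)\,d\theta=1/2$, this proves (16).

*Step 3: each scale increases $G$.* Fix $j$ and $r\ge1$, and fix all the radii except $s_j=a$. Write $G(a)$ and $F(a)$ for the resulting values of $G$ and $F_{jr}$, and let $q=q_r$.

For $0<\alpha<\pi/2$, use (15) with $z_j^\pm=ae^{i(\theta_j\pm\alpha)}$ and the other coordinates unchanged. The midpoint has $j$-th coordinate $a\cos\alpha\,e^{i\theta_j}$. Integrating the $(j,r)$ component against $\cos q\theta_j$, we get

$$\gamma\,|\cos(q\alpha)F(a)-F(a\cos\alpha)|\le G(a)-G(a\cos\alpha). \tag{17}$$

In particular, $G$ is nondecreasing in each radius.

Put $a'=\rho_r\cos(\pi/q)$ and $a''=a'/\cos(\pi/(2q))$. Since $36^2/256>5$ and $\pi^2/2+1/256<5$,

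$$\rho_{r-1}\le1-5/q^2\le a'\le a''\le\rho_r .$$

Apply (17) first with $(a,\alpha)=(\rho_r,\pi/q)$ and then with $(a,\alpha)=(a'',\pi/(2q))$. It follows that both

$$\gamma|F(\rho_r)+F(a')|\qquad\text{and}\qquad\gamma|F(a')|$$

are at most $G(\rho_r)-G(\rho_{r-1})$. Together with (16), this gives

$$G(\rho_r)-G(\rho_{r-1})\ge\gamma/8 .$$

Now increase the $d$ radii, one after another, through the values $\rho_0,\dots,\rho_n$. Each of these $dn$ steps increases $G$ by at least $\gamma/8$. The total increase is at most $\omega$. ■

**Theorem 5.1** *Let $k\ge3$, $\mathcal K=\mathbb R^k_+$, $0<\varepsilon\le e^{-20}$ and $n=\lfloor\frac1{20}\log(1/\varepsilon)\rfloor$.*

*(i) Let $d=\lfloor k/3\rfloor$, $X=X_0$ and $C=C_0$. There is a polytope $A\subset X$ with $\operatorname{diam}A\le1$ such that every compact convex $P$ with $d_H(P,A)\le\varepsilon$ satisfies*

$$\tau(P)\le\frac{10^4\,\varepsilon}{k\log(1/\varepsilon)}.$$

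*(ii) Let $X$ be any infinite-dimensional normed space, or a Euclidean space of dimension at least $n+3$. There are a map $C$ satisfying (1), with $\|C\|\le5$, and a polytope $A\subset X$ with $\operatorname{diam}A\le1$, such that every compact convex $P$ with $d_H(P,A)\le\varepsilon$ satisfies*

$$\tau(P)\le\frac{2000\,\varepsilon}{\sqrt{\log(1/\varepsilon)}}.$$

**Proof.** We have $n\ge\frac1{40}\log(1/\varepsilon)$. Also, $\varepsilon\le e^{-20n}$ gives

$$20\sqrt n\,\varepsilon\le1/(1536q_n^2). \tag{18}$$

Note that $\tau(P)$ does not change when $P$ is multiplied by a positive number.

(i) Choose a polytope $A_1\subset O$ with $d_H(A_1,O)\le\varepsilon$, and put $A=\frac12A_1$. Then $d_H(2P,O)\le3\varepsilon$. By (18), Proposition 5.1 applies to $2P$, with $\gamma=\tau(P)$ and $\omega\le6\varepsilon$. Thus $\tau(P)\le48\varepsilon/(dn)$. Since $d\ge k/5$, the assertion follows.

(ii) Take $d=1$. There are $f_1,\dots,f_{n+3}\in X$ such that

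$$\tfrac12\|c\|_2\le\Big\|\sum_lc_lf_l\Big\|\le\|c\|_2\quad\text{for all }c\in\mathbb R^{n+3}.$$

In the infinite-dimensional case this is Dvoretzky's theorem. Extend the coordinate functionals to $f_l^*\in X^*$ of norm at most 2, and define $J:X\to X_0$ by

$$J=\big(f_1^*,\ f_2^*+if_3^*,\ (\sqrt n\,f^*_{r+3})_{r=1}^n\big).$$

Put $C=C_0J$ and $v=f_1$. Then (1) holds, $\|C\|\le5$ and $\|J\|\le5\sqrt n$.

Let $A_0$ be the preimage of $O$ under $J$ in the span of the $f_l$. Its diameter is at most $2\sqrt2<3$. Choose a polytope $A_1\subset A_0$ within $\varepsilon$ of $A_0$, and put $A=\frac13A_1$. Then $d_H(3P,A_0)\le4\varepsilon$, so

$$d_H(J(3P),O)\le20\sqrt n\,\varepsilon .$$

The solutions on $J(3P)$ are the images of the solutions on $3P$. By (18), Proposition 5.1 applies to $J(3P)$, with $\gamma=\tau(P)/(2\sqrt n)$ and $\omega\le16\varepsilon$. Hence $\tau(P)\le256\varepsilon/\sqrt n$, which gives the assertion. ■

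To combine the two bounds, define

$$\tau_k(\varepsilon)=\inf_{\rm data}\ \sup_P\ \tau(P),\qquad M_k(\varepsilon)=\sup_{\rm data}\ \inf_P\ M(P).$$

The data consist of $X,Y,\mathcal K,C,v$ satisfying (1), with $\dim Y=k$ and $\|C\|=1$, together with a nonempty compact convex set $A$ of diameter at most 1. The set $P$ ranges over the compact convex sets with $d_H(P,A)\le\varepsilon$.

**Theorem 5.2** *Let $0<\varepsilon\le e^{-20}$. Then*

$$10^{-7}\varepsilon\le\tau_k(\varepsilon)\le8\varepsilon\qquad\text{for }k\le2,$$

$$\frac{c_k\,\varepsilon}{\log(3/\varepsilon)}\le\tau_k(\varepsilon)\le\frac{10^4\,\varepsilon}{k\log(1/\varepsilon)}\qquad\text{for }k\ge3.$$

*For fixed $k$ and $\varepsilon\to0$, the quantity $M_k(\varepsilon)$ has the exact order $\varepsilon^{-1}$ if $k\le2$ and $\varepsilon^{-1}\log(1/\varepsilon)$ if $k\ge3$.*

**Proof.** Theorem 3.1 gives the lower bounds for $\tau_k$, and Theorem 5.1(i) gives the upper bound for $k\ge3$.

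For $k\le2$, take $X=\mathbb R^2$ with the maximum norm, $C(t,s)=t\mathbf e$ and $A=\{0\}\times[0,1]$. Let $d_H(P,A)\le\varepsilon$ and $x_0\in S(P)$. Some $x\in P$ satisfies $\|x-x_0\|\ge\frac12-\varepsilon\ge\frac14$, while $\varphi(C(x-x_0))\le2\varepsilon$. Thus $\tau(P)\le8\varepsilon$.

The upper bounds for $M_k$ follow from Theorems 3.1 and 4.1(ii). The lower bounds follow from Proposition 4.1 applied to the same examples. ■

**Remark 5.1** Theorem 5.2 determines the dependence on $\varepsilon$ in the worst case over all spaces. Three finer questions are not settled here.

- The optimal factor depending on $k$ lies between $2^{-O(k^2)}$ and $O(1/k)$.
- In an infinite-dimensional Hilbert space with $k\ge3$, Theorems 3.1 and 5.1(ii) place the loss between $\sqrt{\log(1/\varepsilon)}$ and $\log(1/\varepsilon)$.
- The dimension of our examples grows as $\varepsilon\to0$. We do not know whether the order $\varepsilon$ can always be reached when $X$ is fixed and finite-dimensional.
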